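# A Short Convergence Proof for the Coleman–Hulbert Algorithm for Convex Quadratic Programs with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Coleman and Hulbert's theorem that their algorithm for strictly convex quadratic programs with simple bounds converges globally and superlinearly on nondegenerate problems. The proof also yields more. From any starting point with no zero component, the iterates converge to the solution, whether or not the problem is degenerate. If strict complementarity holds at the solution, the rate is quadratic. The rate statement, like the original one, requires correcting a misprint in the step length rule.

**Keywords:** quadratic programming, simple bounds, affine scaling, global convergence, quadratic convergence

## 1 Introduction

In this paper, we analyze the algorithm of Coleman and Hulbert [1] for the problem

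$$\min\ \tfrac12 x^TAx+b^Tx,\qquad -1\le x\le 1, \tag{1}$$

where the $n\times n$ matrix $A$ is symmetric and positive definite. The algorithm takes Newton-like steps on a piecewise quadratic dual function. The main theorem of [1] (Theorem 4.6) states that, under a nondegeneracy assumption on a region containing all the iterates, the iterates converge superlinearly to the solution. Whether the rate is quadratic is left open there.

Several related methods are known to converge quadratically under suitable assumptions. They include those of Coleman and Li for linear $l_1$ problems [2] and for bound constrained problems [3], and the exterior Newton method of Coleman and Liu [4]. Heinkenschloss, Ulbrich, and Ulbrich [6] modify the method of [3] so that its local rate does not depend on strict complementarity. These results concern other iterations. For the present algorithm, the only proof we know is that of [1]. It comprises twenty-three numbered statements and uses a superlinear convergence theorem of Dennis and Moré [5]. (All our comparisons are with the technical report version of [1].)

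Our proof consists of four lemmas and two theorems, and uses no outside convergence result. Three changes account for the savings.

1. We prove global convergence by assuming that the algorithm's nonoptimality measure $\theta$ stays away from zero. This bounds the step length from below and removes the need for nondegeneracy.
2. We compare all breakpoints of the line search with one threshold, $1-\theta/2$. There is then no need to classify and order their limits.
3. We estimate the error after a full step directly, one component at a time. This replaces the family of Newton systems, their Jacobians, and the Dennis–Moré theorem, and it gives the quadratic rate.

Other ideas are retained from [1] and proved again here. They are the formula for the slope along the search direction, the decrease estimate, the finiteness of the set of limit points, and the contradiction obtained from a breakpoint that cannot be crossed. Coleman and Hulbert also observed that a quadratic rate would follow from the step length estimate that we prove in Theorem 4.2.

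The remainder of this section sets up the dual problem and the notation. Section 2 states the algorithm, Section 3 proves global convergence, and Section 4 establishes the rate. Section 5 contains concluding remarks.

### 1.1 A related problem

Put $H=A^{-1}$ and define

$$f(y)=\tfrac12y^THy+y^THb+\|y\|_1,\qquad \lambda(y)=-H(y+b).$$

The function $f$ is strongly convex, so it has bounded level sets and a unique minimizer $y^*$. The minimizer is characterized by $\lambda(y)\in\partial\|y\|_1$, that is, by

$$|y_i|=y_i\lambda_i\quad\text{(complementarity)},\qquad |\lambda_i|\le1\quad\text{(feasibility)} \tag{2}$$

for all $i$. With $x=\lambda$, and hence $y=-(Ax+b)$, these are the optimality conditions of (1). Thus $\lambda^*=\lambda(y^*)$ solves (1).

### 1.2 Some notation and definitions

We write $\|\cdot\|$ for the 2-norm and $|Y|$ for $\operatorname{diag}(|y_i|)$. The iteration number is a superscript and is often dropped.

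We say that *strict complementarity* holds if $|\lambda_i^*|<1$ whenever $y_i^*=0$. The nondegeneracy assumption of [1] forbids $y_i=0$ and $|\lambda_i(y)|=1$ from holding together anywhere in a certain ball that contains the iterates and $y^*$. Strict complementarity is the same requirement at $y^*$ alone, so it follows from that assumption.

The following fact is used in both halves of the proof.

**Lemma 1.1** *For each partition $Z\cup N$ of $\{1,\dots,n\}$ there is a constant $C$ such that, for all $v\in\mathbb R^n$,*

$$\|v\|\le C\Big(\sum_{i\in Z}|v_i|+\sum_{i\in N}|(Hv)_i|\Big).$$

**Proof:** The expression in parentheses is a seminorm. If it vanishes, then $v^THv=0$ and so $v=0$. Hence it is a norm, and all norms on $\mathbb R^n$ are equivalent. ∎

## 2 The algorithm

Fix $\rho>0$ and $c_1,c_2\in(0,1)$. The violation of (2) is measured by

$$\eta(y)=\rho\sum_i\big|\,|y_i|-y_i\lambda_i\big|+\sum_i\max(|\lambda_i|-1,0),\qquad \theta(y)=\frac{c_1\eta(y)}{0.99+\eta(y)}.$$

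The function $\theta$ is locally Lipschitz, takes values in $[0,c_1)$, and vanishes only at $y^*$.

The algorithm starts from a point $y^0$ with no zero component and stops if it reaches $y^*$. At any other iterate $y$, it proceeds as follows.

1. Set $\sigma=\operatorname{sign}(y)$, $g=\nabla f(y)=\sigma-\lambda$, and $R=\operatorname{diag}(r_i)$, where $r_i=\theta+(1-\theta)|g_i|$.
2. Solve $(|Y|H+R)s=-|Y|g$.
3. Find the minimizer $\hat\alpha$ of $\phi(t)=f(y+ts)$. The *breakpoints* of $\phi$ are $\beta_i=-y_i/s_i$ if $y_is_i<0$, and $\beta_i=\infty$ otherwise.
4. If $\hat\alpha$ is not a breakpoint, set $\alpha=\hat\alpha$. Otherwise let $\beta^-$ be the largest breakpoint below $\hat\alpha$, or $0$ if there is none, and set
$$\alpha=\beta^-+\tau(\hat\alpha-\beta^-),\qquad\text{where }\tau=\max(c_2,\,1-\theta/c_1).$$
5. Replace $y$ by $y+\alpha s$.

Since $g\ne0$ and $H+|Y|^{-1}R$ is positive definite, $s$ is a well-defined descent direction and $\hat\alpha>0$. Since $0<\tau<1$, the new iterate again has no zero component, and

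$$\tau\hat\alpha\le\alpha\le\hat\alpha,\qquad \beta_i<\hat\alpha\ \Longrightarrow\ \beta_i<\alpha. \tag{3}$$

**Remark.** The report [1] prints "min" in the definition of $\tau$. This is a misprint: the proof of Theorem 4.4 there needs $\tau\to1$, and the superlinear rate is false with "min". For example, if $n=1$, $A=1$, and $b=0$, then $y^*=0$ and $y^{k+1}=(1-\tau^k)y^k$. Also, the requirement in [1] that iterates be points of differentiability must include $y^0$, since step 2 never moves a zero component.

It is convenient to work with the vector $w=g+Hs$. In terms of $w$, step 2 gives

$$r_is_i=-|y_i|w_i,\qquad\text{and hence}\qquad \beta_i=r_i/|w_i|\ \text{ whenever }\beta_i<\infty. \tag{4}$$

The next lemma describes the line search. Throughout, $\phi'$ denotes the right derivative of the convex function $\phi$.

**Lemma 2.1** *For $t\ge0$,*

$$\phi'(t)=(t-1)s^THs-\sum_i|w_i||s_i|+2\sum_{i:\,\beta_i\le t}|s_i|. \tag{5}$$

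*Consequently,*

$$\alpha\ge\tau\min(1,\beta_1,\dots,\beta_n)\qquad\text{and}\qquad f(y)-f(y+\alpha s)\ge\tfrac12\alpha^2s^THs. \tag{6}$$

**Proof:** The slope of $|y_i+ts_i|$ jumps by $2|s_i|$ at $\beta_i$, so

$$\phi'(t)=s^Tg+t\,s^THs+2\sum_{i:\,\beta_i\le t}|s_i|.$$

Substitute $g=w-Hs$, and note that $s_iw_i\le0$ by (4). This gives (5).

By (5), $\phi'(t)<0$ for $0\le t<\min(1,\beta_1,\dots,\beta_n)$. Together with (3), this gives the first inequality in (6). Next, $\phi'(t)-t\,s^THs$ is nondecreasing, and step 4 ensures $\phi'(\alpha)\le0$. Hence $\phi'(t)\le(t-\alpha)s^THs$ on $[0,\alpha]$, and integration gives the second inequality. ∎

## 3 Global Convergence

No nondegeneracy assumption is made in this section. We first examine what would happen if $\theta$ stayed away from zero.

**Lemma 3.1** *Suppose that the algorithm does not stop and that $\inf_k\theta^k>0$. Then $s^k\to0$, and $\{y^k\}$ converges to a point satisfying the complementarity condition in (2).*

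**Proof:** By (6), the values $f(y^k)$ decrease, so $y^k$, $g^k$, and $r^k$ are bounded. Since $f$ is bounded below, (6) also gives $\alpha^ks^k\to0$.

We have $r_i\ge\inf_k\theta^k>0$ and $\|w\|=O(1+\|s\|)$. Thus (4) and (6) give $\alpha^k\ge c/(1+\|s^k\|)$ for some constant $c>0$. Hence $\|s^k\|/(1+\|s^k\|)\to0$, that is, $s^k\to0$. Step 2 now shows that

$$|y_i^k|-y_i^k\lambda_i^k=y_i^kg_i^k\to0.$$

Every limit point therefore satisfies complementarity, and so for each $i$ it satisfies one of the equations $y_i=0$, $\lambda_i=1$, $\lambda_i=-1$. Two points that satisfy the same choice of equations coincide, by Lemma 1.1 applied to their difference. So there are at most $3^n$ limit points.

We finish with a standard argument, usually credited to Ostrowski [7]. Surround the limit points by disjoint closed balls. The bounded sequence $\{y^k\}$ eventually stays in their union. Since $y^{k+1}-y^k\to0$, it eventually stays in one ball. It therefore has only one limit point, and converges. ∎

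The line search rules this situation out.

**Theorem 3.2** *For any $y^0$ with no zero component, the algorithm either stops at $y^*$ or generates a sequence converging to $y^*$.*

**Proof:** Assume that the algorithm does not stop. If $\inf_k\theta^k=0$, then a subsequence of the bounded sequence $\{y^k\}$ converges to the only zero of $\theta$, namely $y^*$. By monotonicity $f(y^k)\to f(y^*)$, and strong convexity gives $y^k\to y^*$.

Otherwise Lemma 3.1 applies. Let $\bar y$, $\bar\lambda$, and $\bar\theta>0$ be the limits of $y^k$, $\lambda^k$, and $\theta^k$. The point $\bar y$ satisfies complementarity but is not optimal. So for some $j$ we have $|\bar\lambda_j|>1$, and hence $\bar y_j=0$. By the symmetry $(y,b)\mapsto(-y,-b)$, we may assume that $\bar\lambda_j>1$.

Since $s\to0$, we have $w_j\le1-\bar\lambda_j+o(1)$. So for large $k$, $w_j<0$, and $s_j>0$ by (4). Thus $y_j^k$ eventually increases strictly to its limit $0$, and is therefore negative. It follows that

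$$\alpha<\beta_j<\infty\ \text{ for all large }k,\qquad\text{and}\qquad |w_j|\to1+\bar\lambda_j>2. \tag{7}$$

Now $|g_i|=|w_i|+o(1)$ for every $i$, so by (4) each finite breakpoint satisfies

$$\beta_i=1-\theta+\frac{\theta+o(1)}{|w_i|}.$$

By (7), $\beta_j$ converges to a number less than $1-\bar\theta/2$. On the other hand, $|w_i|\le2$ implies $\beta_i\ge1-\bar\theta/2-o(1)$. Hence, for large $k$, we have $\beta_j<1$, and every $i$ with $\beta_i\le\beta_j$ has $|w_i|>2$. Formula (5) then gives $\phi'(\beta_j)<0$. So $\beta_j<\hat\alpha$, and $\beta_j<\alpha$ by (3). This contradicts (7). ∎

## 4 Superlinear Convergence

Let $Z=\{i\mid y_i^*=0\}$, and let $N$ be its complement. For a point $y\ne y^*$ with no zero component, write $e=y-y^*$ and $\epsilon=\|e\|$. The constants implied by $O(\cdot)$ in this section do not depend on $y$. We begin with the effect of a full step.

**Lemma 4.1** *Assume strict complementarity. For small enough $\epsilon$, we have $\|e+s\|=O(\epsilon^2)$ and $\|s\|=O(\epsilon)$, and*

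$$\begin{array}{lll}
\beta_i=1+O(\epsilon), & |w_i|<2 & \text{for } i\in Z,\\[2pt]
\beta_i>1, & |w_i|=O(\epsilon|s_i|) & \text{for } i\in N.
\end{array}$$

**Proof:** Since $\theta$ is locally Lipschitz, $\theta=O(\epsilon)$, and so $r_i=|g_i|+O(\epsilon)$ for all $i$.

Let $i\in N$. Near $y^*$, $|y_i|$ is bounded away from zero and $\sigma_i=\lambda_i^*$. Thus $g_i=(He)_i$ and $r_i=O(\epsilon)$, and (4) gives

$$(H(e+s))_i=w_i=-r_is_i/|y_i|=O(\epsilon|s_i|). \tag{8}$$

Let $i\in Z$. By strict complementarity, there is a fixed $\delta>0$ such that $\sigma_ig_i=1-\sigma_i\lambda_i$ lies in $[\delta,2-\delta]$ near $y^*$. Thus $r_i$ is bounded away from zero, and $\sigma_iw_i=|g_i|+O(\|s\|)=r_i+O(\epsilon+\|s\|)$. Since $e_i=y_i$, (4) gives

$$-\frac{s_i}{y_i}=\frac{\sigma_iw_i}{r_i}=1+O(\epsilon+\|s\|),\qquad\text{so}\qquad (e+s)_i=O\big(\epsilon(\epsilon+\|s\|)\big). \tag{9}$$

Apply Lemma 1.1 to $v=e+s$. By (8) and (9), for some constant $C$,

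$$\|e+s\|\le C\epsilon(\epsilon+\|s\|)\le C\epsilon(2\epsilon+\|e+s\|).$$

Once $C\epsilon\le\frac12$, this yields $\|e+s\|\le4C\epsilon^2$, and hence $\|s\|=O(\epsilon)$.

The claims for $i\in Z$ now follow from (9) and $|w_i|\le2-\delta+O(\epsilon)$. Those for $i\in N$ follow from (8) and the fact that $|s_i|<|y_i|$ for small $\epsilon$. ∎

To obtain the main theorem, it remains to show that the line search takes nearly the full step.

**Theorem 4.2** *Assume strict complementarity, and let $y^0$ have no zero component. Then either the algorithm stops at $y^*$, or $y^k\to y^*$ and*

$$\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2).$$

*In particular, the algorithm is globally and superlinearly convergent under the nondegeneracy assumption of [1].*

**Proof:** Assume that the algorithm does not stop. By Theorem 3.2, $y^k\to y^*$, so Lemma 4.1 applies for large $k$. Since $\tau\ge1-\theta/c_1=1-O(\epsilon)$, (6) gives $\alpha\ge1-O(\epsilon)$.

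For an upper bound, put $t=1+K\epsilon$, where the constant $K$ is large enough that $\beta_i\le t$ for all $i\in Z$. By (5) and Lemma 4.1,

$$\phi'(t)\ \ge\ K\epsilon\,s^THs+\sum_{i\in Z}(2-|w_i|)|s_i|-\sum_{i\in N}|w_i||s_i|\ \ge\ \Big(\frac{K}{\|A\|}-C'\Big)\epsilon\|s\|^2,$$

where $C'$ is a constant independent of $K$. Taking $K>C'\|A\|$ makes $\phi'(t)$ positive, so $\alpha\le\hat\alpha\le1+K\epsilon$.

Thus $\alpha=1+O(\epsilon)$, and

$$\|y+\alpha s-y^*\|\le\|e+s\|+|\alpha-1|\,\|s\|=O(\epsilon^2).\qquad ∎$$

## 5 Conclusions

We have derived the convergence theory of the Coleman–Hulbert algorithm from the componentwise step equation (4) and the slope formula (5). From a starting point with no zero component, convergence needs no nondegeneracy assumption, and strict complementarity at the solution makes it quadratic.

The order two cannot be improved in general: in the one-dimensional example of Section 2, $|y^{k+1}|/|y^k|^2\to\rho/0.99$. We make no claim about the rate when strict complementarity fails. The constants in Section 4 depend on $\min_{i\in N}|y_i^*|$ and $\min_{i\in Z}(1-|\lambda_i^*|)$, so our results are consistent with the slow progress on nearly degenerate problems reported in [1].
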